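# Cumulative weighting optimization under disturbances: arbitrary dynamics on concave objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Cumulative weighting optimization (CWO) moves a probability density toward the maximizers of an objective by re-weighting solutions according to their rank. We ask whether the density still settles when the solutions are continually disturbed by small isotropic Gaussian noise. For the infinite-population, continuous-time update and any real-analytic optimal-seeking weighting function, we prove that it need not, even when the objective is concave. Every smooth flow on a closed manifold is reproduced, to any prescribed accuracy, on a locally attracting invariant manifold of densities. The solution space is a convex slab with reflecting boundary, whose dimension depends on the flow and the accuracy. For each sufficiently small noise level, the objective can be chosen smooth and strongly concave. A single smooth concave objective, with a flat set of maximizers, works along a sequence of noise levels tending to zero. In both cases, the mean of the density traces the flow with an amplitude that does not shrink with the noise. In particular, chaotic attractors occur, and attracting periodic orbits occur in dimension six.

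**Keywords** Stochastic optimization · Cumulative weighting · Rank-based selection · Stability · Invariant manifolds

## 1 Introduction

Model-based optimization methods maintain a probability distribution over the solution space and repeatedly shift its weight toward better solutions. Some, such as proportional selection, use the values of the objective. Others, such as the cross-entropy (CE) method and information-geometric optimization [2], use only the ranks of these values. Lin and Marcus [1] introduced cumulative weighting optimization (CWO), in which a weighting function $w$ turns ranks into weights. They analyzed its convergence through a nonlinear Fokker–Planck equation, and they put forward stability under disturbances as a main reason to use it. Their stability analysis concerns perturbations of the initial distribution. Rounding errors and mutations, however, act at every step. The simplest model of such disturbances adds a diffusion term $\varepsilon\Delta p$ to the equation.

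The known cases suggest that this term is harmless. With proportional selection, the disturbed equation is linear up to normalization, and for a confining objective the density converges to a principal eigenfunction (see, e.g., [3]). With rank-based selection and a monotone objective on the line, the distribution function solves a scalar reaction–diffusion equation and obeys a comparison principle; see Groisman and Soprano-Loto [4] and Mercer [5]. Berestycki, Brunet, Nolen and Penington [6,7] treat removal of the worst individual for the objective $-|x|$ in any dimension, and prove convergence to a unique stationary density. These results on ranks use the fact that the objective value of a diffusing point is itself a Markov process. That is false for a general concave objective.

We show that concavity then places essentially no restriction on the dynamics. Fix a real-analytic optimal-seeking $w$, a smooth vector field on a closed manifold, and an accuracy. Theorem 3 gives a solution space $[-1,1]^k\times\mathbf R^3$, with reflecting boundary, on which the disturbed equation reproduces the vector field on a locally attracting invariant manifold. This holds

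1. at every sufficiently small noise level, for a smooth strongly concave objective that depends on the noise level;
2. along a sequence of noise levels tending to zero, for one smooth concave objective whose maximizers form a cube.

The motion is visible in the mean of the density. Reducing the noise slows it down without making it smaller.

Realizing vector fields in parabolic equations is an established method, developed by Fiedler and Poláčik [8], Poláčik [9] and Vakulenko [10], among others. Chaos is also known in evolutionary models with general frequency-dependent interactions [11]. In those settings, the interaction terms or coefficients are available for design. Here the selection rule is given, the noise is isotropic, and the only freedom is a nested family of convex level sets. The main new step is Theorem 1: slightly tilting round level sets makes any admissible $w$ generate any linear mean-field interaction whose symmetric part is positive definite. The proof also uses ideas from thin-domain reduction [12], highly oscillatory controls [13], weakly connected neural networks [14] and the graph transform [15]. We prove the versions that we need.

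Section 2 states the optimization problem, and Sect. 3 specifies the weighting functions. Section 4 introduces the disturbed equation and builds up to the main theorem. Section 5 gives examples and a comparison with the CE method.

## 2 Problem

We consider the problem

$$x^*\in\arg\max_{x\in\mathbf X}H(x),\qquad \mathbf X=Z\times\mathbf R^3,\quad Z=[-1,1]^k. \tag{1}$$

Points are written as $x=(z,y)$. Lebesgue measure $dz$ is normalized so that $Z$ has mass one, and $dx=dz\,dy$.

**Assumption 1** $H$ is continuous, its superlevel sets are compact, and its level sets have measure zero.

The *rank operator* of $H$ is

$$(R_Hp)(x):=\int_{\{x'\,:\,H(x')\ge H(x)\}}p(x')\,dx'.$$

For a probability density $p$, this is the probability of drawing a solution at least as good as $x$. By Assumption 1, $R_Hp$ is bounded and continuous whenever $p$ is integrable.

## 3 Probability weighting functions

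We use the terminology of [1].

**Definition 1** A *weighting function* is a non-decreasing Lipschitz map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. It is *optimal-seeking* if it is strictly concave.

**Assumption 2** $w$ is optimal-seeking and extends holomorphically to a neighborhood of $[0,1]$.

We fix such a $w$ from now on. Strict concavity gives

$$w'(1)<1<w'(0),\qquad w(u)>u,\qquad w(u)>uw'(u)\qquad(0<u<1).$$

*Example 1* Assumption 2 holds for $1-(1-u)^b$ with integer $b\ge2$, which corresponds to keeping the best of $b$ samples. It also holds for $(e^{cu}-1)/(e^c-1)$ with $c<0$, and for the smoothed truncation functions of the CWO_U algorithm [1, Eq. (23)].

## 4 Convergence and stability analysis

The *disturbed CWO equation* with noise level $\varepsilon>0$ is

$$\partial_tp=\varepsilon\Delta p+\big(w'(R_Hp)-1\big)p \tag{2}$$

on $\mathbf X$, with Neumann boundary conditions. For $\varepsilon=0$, it is the density form of the update in [1].

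Put $\delta=\sqrt\varepsilon$. In *stretched variables*, that is, after replacing $p$ by $\delta^3p(z,\delta y)$ and $H$ by $H(z,\delta y)$, Eq. (2) reads

$$\partial_tp=\delta^2\Delta_zp+\Delta_yp+\big(w'(R_Hp)-1\big)p. \tag{3}$$

All norms of densities and rank operators refer to stretched variables. Let $c_0=1-w'(1)$, fix $0<\kappa<\sqrt{c_0}$, and put $\varpi(y)=\exp(-\kappa\sqrt{1+|y|^2})$. Let $E$ be the space of continuous functions on $\mathbf X$ with $p/\varpi\to0$ at infinity, normed by $\|p\|=\sup|p|/\varpi$. Let $E_0$ be the corresponding space on $\mathbf R^3$. Since $\Delta\varpi\le\kappa^2\varpi$, the heat semigroups on these spaces have norm at most $e^{\kappa^2t}$. Rank operators are normed as maps from $E$ to $L^\infty$.

Solutions are understood in the mild sense. We allow complex $p$, provided that $R_Hp$ stays near $[0,1]$. The nonlinearity is then holomorphic, so solutions exist locally and depend holomorphically on their initial values. The chain rule gives $\int w'(R_Hp)p=w(\int p)$, so mass one is preserved. Non-negativity is also preserved, because $p$ solves a linear heat equation with a bounded potential. Hence probability densities give global solutions.

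Let $M\subset\mathbf R^d$ be a smooth closed manifold and $v$ a smooth vector field on it, with flow $\varphi_t$. Fix an integer $l\ge1$ and an accuracy $\gamma>0$.

**Definition 2** Equation (2) *reproduces* $v$, with speed $c>0$ and linear readout $\Lambda:\mathbf R^k\to\mathbf R^d$, if there are a $C^l$ embedding $J:M\to E$ and a $C^l$ vector field $\tilde v$ on $M$, with flow $\tilde\varphi_t$, such that:

1. $\|\tilde v-v\|_{C^l}<\gamma$;
2. for each $\xi\in M$, $J(\xi)$ is a probability density and $t\mapsto J(\tilde\varphi_{c\varepsilon t}\xi)$ is a solution;
3. the solution from any probability density in some neighborhood of $J(M)$ approaches one of these solutions exponentially fast;
4. $\big|\Lambda\int z\,J(\xi)\,dx-\xi\big|<\gamma$ for all $\xi\in M$.

We will pass from Eq. (3) to an equation on $Z$, then to a cubic network, and then to an arbitrary polynomial vector field.

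### 4.1 General theory

By a *system* we mean a continuous local semiflow on an open subset of a complexified Banach space, or of a closed affine subspace, whose time-$t$ maps are holomorphic. Systems and changes of coordinates always take real points to real points.

**Definition 3** A system $S'$ *$\sigma$-imitates* a system $S$ if the following holds after a constant rescaling of time and in suitable holomorphic coordinates $(\xi,\eta)$ for $S'$. Whenever $T\le1/\sigma$, $\sup_{t\le T}\|S_t\xi_0\|\le1/\sigma$ and $\|\eta_0\|\le1$, the $S'$-orbit of $(\xi_0,\eta_0)$ exists on $[0,T]$, is bounded uniformly over such data, and satisfies

$$\|\xi(t)-S_t\xi_0\|\le\sigma\quad(0\le t\le T),\qquad\|\eta(t)\|\le\sigma\quad(\sigma\le t\le T).$$

The imitation is *polynomial* if the change of coordinates and its inverse are polynomial.

*Remark 1* Suppose that $S'$ polynomially $\sigma/2$-imitates $S$. If $\sigma'$ is small enough, every system that $\sigma'$-imitates $S'$ also $\sigma$-imitates $S$. Indeed, the relevant orbits of $S'$ lie in a bounded set, and the change of coordinates is Lipschitz on bounded sets. The two $\eta$-variables are combined with the maximum norm.

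The first lemma is a form of Tikhonov's theorem.

**Lemma 1** *Let $\mathcal M$ generate an exponentially decaying strongly continuous semigroup on a Banach space. Let $f,f_1,g,g_1$ be continuous polynomial maps, let $\xi$ be finite-dimensional, and put $\zeta_*(\xi)=-\mathcal M^{-1}g(\xi)$. For each $\sigma>0$ and all small $\mu>0$, the system*

$$\dot\xi=f(\xi,\zeta)+\mu f_1(\xi,\zeta,\mu),\qquad\mu^2\dot\zeta=\mathcal M\zeta+g(\xi)+\mu g_1(\xi,\zeta,\mu)$$

*polynomially $\sigma$-imitates $\dot\xi=f(\xi,\zeta_*(\xi))$, with $\eta=(\zeta-\zeta_*(\xi))/\sqrt\mu$.*

*Proof* While $|\xi|\le1/\sigma+1$ and $\|\zeta-\zeta_*(\xi)\|\le1$, the derivative $\dot\xi$ is bounded, so $\mu^2\dot\eta=\mathcal M\eta+O(\sqrt\mu)$. Duhamel's formula gives $\|\eta(t)\|\le C(e^{-ct/\mu^2}+\sqrt\mu)$. Hence $\dot\xi=f(\xi,\zeta_*(\xi))+O(\sqrt\mu)$. By Gronwall's inequality, $\xi$ stays within $O(\sqrt\mu)$ of the limiting orbit. For small $\mu$, neither provisional bound is reached. □

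The next lemma turns finite-time approximation into a statement about all times. Fix a small tubular neighborhood $N$ of $M$, with nearest-point projection $\pi$. For a real Banach space $Y$, put $\mathcal U=N\times\{\eta\in Y:\|\eta\|<1/2\}$. We identify $M$ with $M\times\{0\}$ and write $\pi(\xi,\eta)=\pi(\xi)$.

**Lemma 2** *There is $\sigma_0>0$, independent of $Y$, with the following property. Let $S$ be a continuous local semiflow whose orbits from $\mathcal U$ exist up to time $2$, and suppose that*

$$\|S_t-\varphi_t\circ\pi\|_{C^{l+1}(\mathcal U)}\le\sigma_0\qquad(1\le t\le2).$$

*Then there are a $C^l$ embedding $J:M\to\mathcal U$ and a vector field $\tilde v$, within $\gamma/2$ of the inclusion and of $v$ in $C^l$, such that $S_tJ=J\tilde\varphi_t$. Every orbit from $\mathcal U$ approaches an orbit in $J(M)$ exponentially fast. Moreover, $J(M)$ lies in the closure of $\bigcup_{i\in\mathbf N}S_i(M)$.*

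*Proof* Constants depend only on $M,N,v,l$. Consider $C^{l+1}$ maps $j:M\to\mathcal U$ with $\pi j=\mathrm{id}$ and $\|j-\mathrm{id}\|_{C^{l+1}}\le1$. For these, $S_1j=\varphi_1+O(\sigma_0)$ in $C^{l+1}$. Thus $\pi S_1j$ is a diffeomorphism, and

$$\mathcal Gj:=S_1j\circ(\pi S_1j)^{-1}=\mathrm{id}+O(\sigma_0)$$

is a map of the same kind.

Put $d_j(p)=\|p-j(\pi p)\|$. The fibers of $\pi$ are convex and $\varphi_1\pi$ is constant on them, so $\|S_1p-S_1j(\pi p)\|\le\sigma_0d_j(p)$. Since $S_1j(\pi p)$ lies in the image of $\mathcal Gj$,

$$d_{\mathcal Gj}(S_1p)\le C\sigma_0\,d_j(p). \tag{4}$$

Taking $p$ in the image of another such map shows that $\mathcal G$ contracts the uniform distance. The iterates $\mathcal G^i(\mathrm{id})$ therefore converge uniformly, and by interpolation in $C^l$, to a map $j=\mathrm{id}+O(\sigma_0)$. Its image $M'$ is the limit of $S_i(M)$. It satisfies $S_1M'=M'$, and Eq. (4) holds with $\mathcal Gj=j$.

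For $t\in[1,2]$, we have $S_tM'\subset\mathcal U$ and $S_tM'=S_iS_tM'$ for every $i$. Hence $S_tM'\subset M'$ by Eq. (4). Since $S_tM'=S_{t+1}M'$, this holds for all $t\ge0$. The maps $\psi_t=\pi S_tj$ thus extend to a flow on $M$, and

$$\psi_t=\psi_{t+1}\psi_1^{-1}=\varphi_t+O(\sigma_0)\quad\text{in }C^l\qquad(0\le t\le1).$$

For $p\in\mathcal U$, the points $\xi_i=\pi S_ip$ satisfy $|\xi_{i+1}-\psi_1\xi_i|\le(C\sigma_0)^{i+1}$. The Lipschitz constant of $\psi_{-1}$ is bounded independently of $\sigma_0$. For small $\sigma_0$, summing geometric series shows that $\psi_{-i}\xi_i$ has a limit $\xi$ and that $|\xi_i-\psi_i\xi|$ decays exponentially. With Eq. (4), this proves the attraction claim.

It remains to control the generator, which we do by the classical device of averaging along orbits. Put

$$I(\xi)=\int_0^1\varphi_{-s}\psi_s\xi\,ds,\qquad h=\pi\circ I.$$

Both maps equal $\mathrm{id}+O(\sigma_0)$ in $C^l$. From $I(\psi_t\xi)=\int_t^{t+1}\varphi_{t-s}\psi_s\xi\,ds$, we obtain

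$$\frac d{dt}\Big|_{t=0}I(\psi_t\xi)=\varphi_{-1}\psi_1\xi-\xi+\int_0^1v(\varphi_{-s}\psi_s\xi)\,ds=v(\xi)+O(\sigma_0)$$

in $C^l$. Hence $h\psi_th^{-1}$ is generated by a field $\tilde v=v+O(\sigma_0)$. Take $J=jh^{-1}$. □

### 4.2 Round level sets

We start from the objective $-|y|$, whose rank operator is denoted by $R_0$. Write $r=|y|$. Primes on radial functions denote derivatives in $r$.

**Lemma 3** *There is a positive, radially decreasing probability density $\phi\in E_0$, smooth for $r>0$, with the following properties. Put*

$$u=R_0\phi,\qquad W=w'(u),\qquad\mathcal L=\Delta_y+W-1,\qquad\mathcal A=\mathcal L+w''(u)\phi R_0 .$$

*Then $\mathcal L\phi=0$. In $E_0$, the semigroup $e^{t\mathcal L}$ decays exponentially on $\{\rho:\int\rho\phi=0\}$, and $e^{t\mathcal A}$ decays exponentially on $\{\rho:\int\rho=0\}$.*

*Proof* Extend $F(u)=w(u)-u$ to a globally Lipschitz $C^1$ function, and put $k_0^2=F'(0)>0$. For $s>0$, solve

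$$u'=4\pi r^2\phi,\qquad\phi'=-\frac{F(u)}{4\pi r^2},\qquad u(0)=0,\quad\phi(0)=s.$$

Picard iteration for $\phi$ gives a unique solution, continuous in $s$. It satisfies $\mathcal L\phi=0$ while $0\le u\le1$, and $\phi'(r)\sim-k_0^2sr/3$ as $r\to0$.

The solution can leave the region $\{0<u<1,\ \phi>0\}$ through $\phi=0$ or through $u=1$. Both exits are transversal, so each occurs for an open set of $s$. The corner $(1,0)$ is a constant solution and cannot be reached. As $s\to0$, we have $u\to0$ and $\phi/s\to\sin(k_0r)/(k_0r)$ locally uniformly, so the first exit occurs for small $s$. Within the region, $\phi\ge s(1-k_0^2r^2/6)$, so the second occurs for large $s$. By connectedness, some solution never leaves.

For this solution, $\phi$ is decreasing and integrable on $\mathbf R^3$. If $u(\infty)<1$, then $\phi\sim F(u(\infty))/(4\pi r)$, which is not integrable. Thus $u(\infty)=1$ and $W-1\to-c_0$. Comparison with $e^{-\kappa'r}$, where $\kappa<\kappa'<\sqrt{c_0}$, gives $\phi\in E_0$.

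Both $\mathcal L$ and $\mathcal A$ have the form $\Delta-c_0+\mathcal B$, where $\mathcal B$ is bounded and $\mathcal Be^{t\Delta}$ is compact for $t>0$ by the Arzelà–Ascoli theorem. By Duhamel's formula, their semigroups differ by compact operators from the exponentially decaying semigroup $e^{t(\Delta-c_0)}$. The two subspaces are invariant, since $\int\phi\mathcal L\rho=0$ and $\int\mathcal A\rho=-c_0\int\rho$. A quasi-compact semigroup decays exponentially if its generator has no eigenvalue with non-negative real part [16, Theorem V.3.7]. It therefore suffices to examine eigenvalues.

The operator $\mathcal L$ is self-adjoint in $L^2$ and has the positive eigenfunction $\phi$. Hence $0$ is its simple top eigenvalue, which proves the first claim.

Let $\mathcal A\rho=\lambda\rho$ with $\rho\ne0$ and $\int\rho=0$, and put $V=R_0\rho$. If $V\equiv0$, then $\rho$ is an eigenfunction of $\mathcal L$ orthogonal to $\phi$, so $\lambda<0$. Otherwise, integration over balls gives

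$$\lambda V=r^2(r^{-2}V')'+(W-1)V .$$

The function $g=V/u$ is bounded, and $r^2(r^{-2}u')'=u-w(u)$. Multiplying by $r^{-2}\bar V$ and integrating by parts yields

$$\lambda\int_0^\infty\frac{u^2|g|^2}{r^2}\,dr=-\int_0^\infty\frac{u^2|g'|^2+u\,\big(w(u)-uw'(u)\big)|g|^2}{r^2}\,dr<0 .$$

The boundary term $r^{-2}(uV'-u'V)\bar g$ vanishes at both ends. □

### 4.3 Tilted level sets

Let $\omega(r)=4\pi r^2\phi^2/\int\phi^2dy$, which is a probability density on $(0,\infty)$. Put $\beta=\frac12(W'\omega'-W''\omega)$. For $a\in C_c^\infty((0,\infty),\mathbf R^k)$, define

$$A[a]=-\frac12\int W'\omega'\,aa^T\,dr,\qquad B[a]=\int\beta\,aa^T\,dr-\frac12\int W'\omega\,(aa'^T-a'a^T)\,dr .$$

These matrices describe the second-order effect of tilting the level set of radius $r$ in the direction $a(r)$. The next lemma shows that $B[a]$ can be prescribed approximately, while $A[a]$ has the sign that convexity of the level sets will require.

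**Lemma 4** *Let $B$ be a real matrix with $B+B^T$ positive definite. There are $0<r_1<r_0$ and smooth functions $b\ge0$ and $a_\lambda$, $\lambda\ge1$, supported in $(r_1,r_0)$, such that the $a_\lambda$ are uniformly bounded,*

$$\int W'\omega\,b\,dr=-1,\qquad\int W'\omega\,a_\lambda\,dr=0,\qquad A[a_\lambda]\succeq0, \tag{5}$$

*and*

$$\nu_\lambda:=|B[a_\lambda]-B|+\int_0^\infty\|e^{t\mathcal L}(a_\lambda W'\phi)\|\,dt\longrightarrow0\qquad(\lambda\to\infty).$$

*Proof* For small $r>0$, we have $\omega'>0$ and, by analyticity and strict concavity, $W'<0$. Also, $\beta=-\frac12\omega^2(W'/\omega)'$ has the sign of

$$\Big(\frac{-w''(u)}{\phi}\Big)'=\frac{w''(u)\phi'}{\phi^2}-4\pi r^2w'''(u).$$

If $w''(0)<0$, the first term is positive and of order $r$, so it dominates. If $w''(0)=0$, analyticity gives $w''<0$ and $w'''<0$ just to the right of $0$, so both terms are positive. Choose $r_0$ such that $\omega'$, $-W'$ and $\beta$ are positive on $(0,r_0)$. Then $A[a]\succeq0$ for every $a$ supported there, and $b$ exists.

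Write $\frac12(B+B^T)=\sum_{j=1}^ks_js_j^T$, where the $s_j$ form a basis. Choose $h_j\in C_c^\infty(0,r_0)$ with disjoint supports and $\int\beta h_j^2=2$. Put $c_j=-\frac12\int W'\omega h_j^2>0$, and choose vectors $t_j$ with $\sum_jc_js_jt_j^T=B/2$. Let

$$\hat a=\sum_jh_j(r)\big(s_j\cos\lambda r+\lambda^{-1}t_j\sin\lambda r\big).$$

A direct computation gives

$$\hat a\hat a'^T-\hat a'\hat a^T=\sum_jh_j^2\,(s_jt_j^T-t_js_j^T).$$

Hence $B[\hat a]$ and $B$ have the same antisymmetric part. The symmetric part of $B[\hat a]$ tends to that of $B$ by the Riemann–Lebesgue lemma. Set $a_\lambda=\hat a+b\int W'\omega\hat a\,dr$. The correction is $O(\lambda^{-2})$ in $C^1$, while $\hat a'=O(\lambda)$. Thus Eq. (5) holds and $B[a_\lambda]\to B$.

The functions $a_\lambda W'\phi$ are bounded, are supported in a fixed ball, and tend weakly to zero in $L^2$. Their images under $e^{t\mathcal L}$ are relatively compact in $E_0$ for each $t>0$, so these images tend to zero in norm. By Eq. (5), the functions are orthogonal to $\phi$. Lemma 3 and dominated convergence finish the proof. □

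Given $\theta\in\mathbf R^k$ and $a=a_\lambda$, define the convex function $U(z)=z^TA[a]z-\theta\cdot z$. For small $\delta$, define $f_\delta$ in stretched variables by

$$f_\delta(z,y)=\ell\iff|y|=\ell+\delta\,a(\ell)\cdot z-\delta^2b(\ell)U(z). \tag{6}$$

The right-hand side is increasing in $\ell$ and concave in $z$. Hence $f_\delta$ has convex sublevel sets. Let $R_\delta$ be the rank operator of $-f_\delta$.

The slow motion along $Z$ will be governed by the *reduced equation*

$$\partial_\tau n=\Delta n+(z-m)\cdot(\theta+Bm)\,n,\qquad m=\int zn\,dz, \tag{7}$$

posed on $\{n\in C(Z):\int n=1\}$ with Neumann conditions.

Put $\Pi p=\int p\phi\,dy/\int\phi^2dy$. On functions of mass one, we use the coordinates $(n,q)$ given by

$$p=\Big(1-\int q\,dx\Big)n(z)\phi(y)+q,\qquad\int n\,dz=1,\quad\Pi q=0. \tag{8}$$

They are holomorphic where $\int q\ne1$, with $q=p-\phi\,\Pi p$ and $n=\Pi p/\int\Pi p\,dz$.

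**Theorem 1** *Let $B+B^T$ be positive definite, $\theta\in\mathbf R^k$ and $\sigma>0$. There are $\lambda$ and $\delta_0>0$ such that the following holds. If $\delta\le\delta_0$ and $H$ satisfies Assumption 1 and $\|R_H-R_\delta\|\le\delta^3$, then Eq. (3) $\sigma$-imitates Eq. (7), with $\tau=\delta^2t$ and $\eta=q/\sqrt\delta$.*

*Proof* Take initial data as in Definition 3, so that $\|q(0)\|\le\sqrt\delta$. We work on the maximal subinterval of $[0,T/\delta^2]$ on which

$$\|n\|_\infty\le1/\sigma+1,\qquad\|q\|\le\delta^{1/4}. \tag{9}$$

Throughout, $\lambda$ is large and $\delta$ is small in terms of $\lambda$. Constants may depend on $w,B,\theta,\sigma$. They depend on $\lambda$ only when this is shown by a subscript.

*Step 1: the weights at a product density.* Write $r=|y|$. By Eq. (6), the level set of $f_\delta$ through $(z,y)$ has, over the point $z'$, the radius

$$\tilde r=r+\delta\,a\cdot(z'-z)-\delta^2\Big[(a\cdot z)\,a'\cdot(z'-z)+b\,\big(U(z')-U(z)\big)\Big]+O_\lambda(\delta^3).$$

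Here $a,a',b$ are evaluated at $r$. Since $R_\delta(n\phi)=\int n(z')u(\tilde r)\,dz'$, Taylor expansion of $\Omega_1:=w'(R_H(n\phi))-W$ gives

$$\begin{aligned}\Omega_1={}&-\delta W'a\cdot(z-m)\\&+\delta^2\Big[W'(a\cdot z)\,a'\cdot(z-m)+\tfrac12W''\big(a\cdot(z-m)\big)^2+W'b\,U(z)+\Theta\Big]+O_\lambda(\delta^3),\end{aligned} \tag{10}$$

where $\Theta=O_\lambda(1)$ depends on $r$ and $n$ but not on $z$.

For a radial function $g$, we have $\Pi(g\phi)=\int g\omega\,dr$. Under this average, the first-order term in Eq. (10) vanishes by Eq. (5). Put

$$P_1=\tfrac12\int W''\omega\,aa^T\,dr,\qquad P_2=-\int W'\omega\,aa'^T\,dr .$$

The average of the bracket is

$$z^T(P_1-P_2)z+z^T(P_2-2P_1)m-U(z)+\text{const}.$$

Integration by parts shows that the symmetric part of $P_2$ is $\frac12\int(W'\omega)'aa^T$. Hence $z^T(P_1-P_2)z=z^TA[a]z$ and $P_2-2P_1=B[a]$. By the choice of $U$,

$$\Pi(\Omega_1n\phi)=\delta^2n\,\big[z\cdot(\theta+B[a]m)+\text{const}\big]+O_\lambda(\delta^3). \tag{11}$$

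*Step 2: the fast variables.* Let $\rho=\int p\,dz-\phi$. By Eq. (8), both $\|\rho\|$ and $\|p-n\phi\|$ are $O(\|q\|)$. The operator $D=R_H-R_0$ has norm $O(\delta)$, because the $a_\lambda$ are uniformly bounded. Moreover,

$$R_Hp=u+R_0\rho+Dp,\qquad R_H(n\phi)=u+D(n\phi).$$

Put $\Omega_0=w'(u+R_0\rho)-W$. This is $O(\|\rho\|)$ and does not depend on $z$. A second-difference estimate for $w'$ gives $w'(R_Hp)-W=\Omega_0+\Omega_1+O(\delta\|q\|)$. Therefore

$$\partial_tp=(\mathcal L+\delta^2\Delta_z)p+\Omega_0p+\Omega_1n\phi+O(\delta\|q\|). \tag{12}$$

Integrate Eq. (12) over $z$. The first-order term of Eq. (10) drops out because $\int(z-m)n\,dz=0$. Using Eq. (9) for the term quadratic in $\rho$, we get

$$\partial_t\rho=\mathcal A\rho+O(\delta^{1/4}\|q\|)+O_\lambda(\delta^2).$$

Both $\rho$ and the total remainder have integral zero, since mass is conserved. Applying $1-\phi\Pi$ to Eq. (12) gives the following equation in $\ker\Pi$:

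$$\partial_tq=(\mathcal L+\delta^2\Delta_z)q-\delta\,n\,(z-m)\cdot aW'\phi+O(\|\rho\|+\delta\|q\|)+O_\lambda(\delta^2).$$

Its linear semigroup is the product of $e^{t\mathcal L}$ and the commuting contraction $e^{t\delta^2\Delta_z}$. By Lemma 4, the explicit forcing term therefore contributes $O(\nu_\lambda\delta)$ to Duhamel's formula.

Let $2c$ be a decay rate in Lemma 3, and put

$$e_\delta(t)=\sqrt\delta\,e^{-ct}+\nu_\lambda\delta,\qquad Q=\sup_t\frac{\|q(t)\|}{e_\delta(t)} .$$

For small $\delta$, the terms $O_\lambda(\delta^2)$ are at most $\nu_\lambda\delta$. Duhamel's formula gives first $\|\rho\|\le C(1+\delta^{1/4}Q)e_\delta$, and then $Q\le C(1+\delta^{1/4}Q)$. Thus

$$\|q(t)\|\le Ce_\delta(t). \tag{13}$$

*Step 3: the slow variable.* Let $G$ be the image under $\Pi$ of the last three terms of Eq. (12). Since $\Pi\mathcal L=0$,

$$\partial_tn=\delta^2\Delta n+\frac{G-n\int G\,dz}{1-\int q\,dx}.$$

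Scalar multiples of $n$ in $G$ cancel in the numerator. The term $\Pi(\Omega_0p)$ is such a multiple, up to $O(\|q\|^2)$. Equations (11) and (13), together with $|B[a]-B|\le\nu_\lambda$, now give

$$\partial_tn=\delta^2\big[\Delta n+(z-m)\cdot(\theta+Bm)n\big]+O(e_\delta^2+\delta e_\delta).$$

The integral of the error over $[0,1/(\sigma\delta^2)]$ is $O(\delta+\nu_\lambda)$. By Gronwall's inequality in the time $\tau$, $n$ stays within $C(\delta+\nu_\lambda)$ of the solution of Eq. (7).

Choose $\lambda$ large and then $\delta_0$ small. The bounds (9) are never reached, and $R_Hp$ stays within $O(\delta^{1/4})$ of $[0,1]$. So the solution exists up to time $T/\delta^2$. Finally, Eq. (13) gives $\|\eta\|\le C(e^{-c\tau/\delta^2}+\sqrt\delta)$. □

### 4.4 The reduced equation

A *cubic network* is a differential equation

$$\dot\chi=\vartheta+\Gamma\chi-\chi^3,\qquad\chi\in\mathbf R^k, \tag{14}$$

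where the cube is taken componentwise. The vector $\vartheta$ and the matrix $\Gamma$ are arbitrary. As in [14], we obtain such networks by placing every coordinate at a bifurcation point and coupling the coordinates weakly. Weak couplings do not affect the positivity of $B+B^T$.

**Lemma 5** *For every cubic network and every $\sigma>0$, some Eq. (7) with $B+B^T$ positive definite polynomially $\sigma$-imitates the network.*

*Proof* Brackets and $\|\cdot\|_2$ refer to normalized Lebesgue measure. Put $b_0=15/2$, and let $e(s)=\frac54(3s-s^3)$ on $[-1,1]$. Then

$$e''=-b_0s,\qquad e'(\pm1)=0,\qquad\langle s,e\rangle=1,\qquad\|e'\|_2^2=b_0,\qquad\|e\|_2^2=\tfrac{85}{28}.$$

Let $g$ be the even function of mean zero with $g'=b_0s(1-s^2)(1-s^2/4)$. It satisfies $-g''=b_0(se-1)$, so $\langle se,g\rangle=\|g'\|_2^2/b_0\le4/7$. Hence

$$c_3:=b_0\big(\|e\|_2^2-\langle se,g\rangle\big)>0 .$$

Take $B=b_0I+\mu^2c_3\Gamma$ and $\theta=\mu^3c_3\vartheta$, with $\mu$ small. Write $n=1+h$, so that $m=\langle z,h\rangle$. Equation (7) becomes

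$$\partial_\tau h=\mathcal Mh+\mathcal Q(h)-b_0(m\cdot m)h+c_3(z-m)\cdot(\mu^3\vartheta+\mu^2\Gamma m)(1+h),$$

where

$$\mathcal Mh=\Delta h+b_0\,z\cdot m,\qquad\mathcal Q(h)=b_0\big[(z\cdot m)h-m\cdot m\big].$$

The operator $\mathcal M$ is self-adjoint in $L^2(Z)$. With $e_j=e(z_j)$, we have $b_0m_j=\langle e'(z_j),\partial_jh\rangle$, so $b_0|m_j|^2\le\|\partial_jh\|_2^2$ by the Cauchy–Schwarz inequality. Thus $\mathcal M\le0$, and the equality case shows that its kernel is spanned by $1,e_1,\dots,e_k$. Its semigroup on $C(Z)$ is compact. It therefore decays exponentially on the subspace $Y$ orthogonal to this kernel.

Write $h=\mu h_\chi+\mu^2\zeta$, with $h_\chi=\sum_j\chi_je_j$ and $\zeta\in Y$. The function $\mathcal Q(h_\chi)$ is even and has mean zero, so it lies in $Y$. In the time $\mu^2\tau$, we obtain

$$\begin{aligned}\|e\|_2^2\,\dot\chi_j&=\langle e_j,D\mathcal Q(h_\chi)\zeta\rangle-b_0\|e\|_2^2(\chi\cdot\chi)\chi_j+c_3(\vartheta+\Gamma\chi)_j+O(\mu),\\ \mu^2\dot\zeta&=\mathcal M\zeta+\mathcal Q(h_\chi)+O(\mu),\end{aligned}$$

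with polynomial remainders. Lemma 1 applies, and direct substitution shows that

$$\zeta_*(\chi)=\sum_{i<j}\chi_i\chi_je_ie_j+\sum_j\chi_j^2g(z_j).$$

This function is even, so $D\mathcal Q(h_\chi)\zeta_*=b_0(z\cdot\chi)\zeta_*$. Consequently,

$$\langle e_j,D\mathcal Q(h_\chi)\zeta_*\rangle=b_0\|e\|_2^2\,\chi_j\sum_{i\ne j}\chi_i^2+b_0\langle se,g\rangle\chi_j^3 .$$

The limiting equation is $\|e\|_2^2\,\dot\chi=c_3(\vartheta+\Gamma\chi-\chi^3)$, which is Eq. (14) after rescaling time. □

For $\chi$ in a bounded set and $\|\eta\|\le1$, these coordinates satisfy

$$n=1+O(\mu),\qquad m/\mu=\chi+O(\mu). \tag{15}$$

**Theorem 2** *Let $F$ be a polynomial vector field on $\mathbf R^d$ and $\sigma>0$. Some cubic network polynomially $\sigma$-imitates $\dot\xi=F(\xi)$, with $\xi$ a linear function of $\chi$.*

*Proof* If $\deg F>3$, write $F(\xi)=F(0)+G(\xi)\xi$, where $G$ is a polynomial matrix of lower degree. By Lemma 1, the field is imitated by

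$$\dot\xi=F(0)+\zeta\xi,\qquad\mu^2\dot\zeta=-\zeta+G(\xi),$$

which has lower degree. By Remark 1 and induction, we may assume that $\deg F\le3$.

As $\alpha$ ranges over affine functions, the pairs $(\alpha,\alpha^3)$ span all pairs consisting of an affine function and a polynomial of degree at most three. Indeed, $(2\alpha,8\alpha^3)-2(\alpha,\alpha^3)=(0,6\alpha^3)$, and cubes of affine functions span these polynomials by polarization. Applying this to each pair $(\xi_i,-F_i)$ gives an affine map $\alpha:\mathbf R^d\to\mathbf R^k$ and a matrix $P$ with

$$P\alpha(\xi)=\xi,\qquad P\big(\alpha(\xi)^3\big)=-F(\xi).$$

Consider the cubic network

$$\dot\chi=-\mu^{-2}\big(\chi-\alpha(P\chi)\big)-\chi^3. \tag{16}$$

In the coordinates $\xi=P\chi$ and $\zeta=\chi-\alpha(\xi)\in\ker P$, it reads

$$\dot\xi=-P\big((\alpha(\xi)+\zeta)^3\big),\qquad\mu^2\dot\zeta=-\zeta+O(\mu^2).$$

Lemma 1 applies with $\zeta_*=0$. □

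### 4.5 Concave objectives

The objective $-f_\delta$ is only quasi-concave, and it is adapted to a single noise level. The next lemma removes both restrictions. In it, objectives are defined in the original variables of Eq. (2).

**Lemma 6** *Fix $a,b,U$ as in Sect. 4.3. For all sufficiently small $\delta_1>0$, the following objectives exist and satisfy Assumption 1:*

1. *a $C^\infty$ strongly concave $H$, maximized at the origin, with $\|R_H-R_\delta\|\le\delta^3$ at $\delta=\delta_1$;*
2. *a $C^\infty$ concave $H$, maximized exactly on $Z\times\{0\}$, with $\|R_H-R_\delta\|\le\delta^3$ at every $\delta\in\{\delta_1,\delta_1^3,\delta_1^9,\dots\}$.*

*Proof* Call the integral of $\varpi$ over a set, in stretched variables, its *weighted volume*. The distance between two rank operators is at most the supremum, over $x$, of the weighted volume of the points $x'$ that the two objectives compare differently with $x$.

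Let $\mathcal D$ be $\{\delta_1\}$ in the first case and $\{\delta_1,\delta_1^3,\dots\}$ in the second. Define $f$ by

$$f(z,y)=\ell\iff|y|=\ell+\sum_{\delta\in\mathcal D}\Big[\delta^2a(\ell/\delta)\cdot z-\delta^3b(\ell/\delta)U(z)\Big].$$

The summands act in the disjoint shells $\delta r_1\le|y|\le\delta r_0$. The function $f$ is continuous and has compact convex sublevel sets, and $\frac12\le\partial f/\partial|y|\le2$ for $y\ne0$.

Fix $\delta\in\mathcal D$. Two points that are compared differently by $f$ and $f_\delta$ lie in a common shell belonging to another scale. In stretched variables, these shells lie in $\{|y|\le r_0\delta^2\}\cup\{|y|\ge r_1\delta^{-2/3}\}$. Hence $\|R_{-f}-R_\delta\|=O(\delta^6)$.

Put $\ell_i=i^{-1/5}$. Let $d_i>0$ be the distance between $C_i=\{f\le\ell_{i+1}\}$ and $\{f\ge\ell_i\}$. Mollify the convex function

$$\frac4{d_i}\Big(\operatorname{dist}(\cdot,C_i)-\frac{d_i}2\Big)_+$$

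at radius $d_i/4$. The result $g_i\ge0$ is smooth and convex, vanishes on $C_i$, and is at least $1$ on $\{f\ge\ell_i\}$. Choose $c_i>0$ decreasing so fast that $g=\sum_ic_ig_i$ converges in $C^\infty_{\rm loc}$ and $\sum_{j>i}c_jg_j<c_i$ on $\{f\le1\}$. Then $g$ is convex, and

$$f(x)\le\ell_{i+1},\quad f(x')\ge\ell_i\quad\Longrightarrow\quad g(x)<c_i\le g(x').$$

The zero set of $g$ in $\mathbf X$ is $Z\times\{0\}$. By convexity, $-g$ satisfies Assumption 1.

For fixed $x$, the points compared differently with $x$ by $f$ and $g$ lie, up to a null set, in at most three of the sets $\{\ell_{i+1}\le f\le\ell_i\}$ and $\{f\ge1\}$. Since $\ell_i-\ell_{i+1}=O(\ell_i^6)$, a set of the first kind has weighted volume at most

$$C\delta^{-3}\ell_i^8e^{-c\ell_i/\delta}=O(\delta^5),$$

uniformly in $i$. The last set has exponentially small weighted volume. Thus $\|R_{-g}-R_\delta\|=O(\delta^5)$ for $\delta\in\mathcal D$, with a constant independent of $\delta_1$. For the second claim, take $H=-g$.

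For the first claim, take $H=-g-s|x|^2$. It suffices to show that $R_H\to R_{-g}$ as $s\downarrow0$. Up to an arbitrarily small weighted volume, we may restrict $x'$ to a bounded set. If $x$ lies outside a larger bounded set, both objectives prefer $x'$. Otherwise, they can disagree only when $|g(x)-g(x')|=O(s)$. The weighted volume of such points $x'$ tends to zero uniformly in $x$, since $g$ has null level sets. □

We can now prove the main result.

**Theorem 3** *Let $w$ satisfy Assumption 2. Let $v$ be a smooth vector field on a smooth closed manifold $M\subset\mathbf R^d$, and fix $l\ge1$ and $\gamma>0$. There are an integer $k$, a speed $c>0$, a linear readout $\Lambda$ and a number $\varepsilon_0>0$ such that the following claims hold on $\mathbf X=[-1,1]^k\times\mathbf R^3$.*

1. *For every $\varepsilon\in(0,\varepsilon_0]$, there is a $C^\infty$ strongly concave objective, maximized at the origin, for which Eq. (2) reproduces $v$.*
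2. *There are one $C^\infty$ concave objective, maximized exactly on $Z\times\{0\}$, and a sequence $\varepsilon_j\to0$ such that Eq. (2) reproduces $v$ at every noise level $\varepsilon_j$.*

*The same $c$ and $\Lambda$ serve at all of these noise levels.*

*Proof* Take $\sigma_0$ from Lemma 2. Identify a neighborhood of $\bar N$ with a disc bundle in the normal bundle of $M$, and let $\hat v$ generate parallel transport along $\varphi_t$. The flow of $\hat v(\xi)-K(\xi-\pi\xi)$ covers $\varphi_t$ and multiplies lengths of normal vectors by $e^{-Kt}$. As $K\to\infty$, it converges to $\varphi_t\circ\pi$ in $C^{l+1}(\bar N)$, uniformly for $t\in[1,2]$.

Fix a large $K$, and approximate this field in $C^{l+2}$ near $\bar N$ by a polynomial field $F$. We may arrange that its flow satisfies

$$\|\varphi^F_t-\varphi_t\circ\pi\|_{C^{l+1}(\bar N)}\le\sigma_0/2\qquad(1\le t\le2). \tag{17}$$

This flow exists and is bounded, for $0\le t\le2$, on a complex neighborhood of $\bar N$.

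Suppose that a system $\sigma$-imitates $\varphi^F$. For $1\le t\le2$, its time-$t$ map is holomorphic and within $O(\sigma)$ of $(\varphi_t^F\xi,0)$ on the product of that neighborhood with $\{\|\eta\|<1\}$. Cauchy's estimates give an $O(\sigma)$ bound in $C^{l+1}(\mathcal U)$, with a constant that does not depend on the space of $\eta$. Fix $\sigma$ so small that the hypothesis of Lemma 2 follows.

We now make four choices in order, each accurate enough for Remark 1:

- Theorem 2 gives a cubic network imitating $\varphi^F$. This fixes $k$ and a linear map $P$ with $\xi=P\chi$.
- Lemma 5 gives a reduced equation imitating the network. This fixes $\theta$, $B$, the speed $c$, and the parameter $\mu$ in Eq. (15). Put $\Lambda=P/\mu$.
- Theorem 1 gives $a,b,U$ and $\delta_0$ for this reduced equation.
- Lemma 6 gives the objectives, for any sufficiently small $\delta_1\le\delta_0$.

At each noise level $\varepsilon=\delta^2$ covered by Lemma 6, Eq. (3) then $\sigma$-imitates $\varphi^F$ in the time $c\varepsilon t$. Lemma 2 gives $J$, $\tilde v$ and the attraction property.

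On $\mathcal U$, the network state $\chi$ lies in a bounded set that was fixed before $\mu$. By Eq. (15), we may have chosen $\mu$ so small that $n>0$ and $|\Lambda m-\xi|<\gamma/4$ there. Points of $M\times\{0\}$ have $q=0$, so they are probability densities $n\phi$. By the last assertion of Lemma 2, $J(M)$ consists of probability densities.

Finally, Eq. (8) gives $\int zp\,dx=m+O(\sqrt\delta)$ on $\mathcal U$. Since $J$ is within $\gamma/2$ of the inclusion, the last condition of Definition 2 holds when $\varepsilon_0$ is small. □

*Remark 2* The densities in $J(M)$ satisfy $\int|y|\,p\,dx=O(\sqrt\varepsilon)$ in the original variables. In the second claim, they therefore approach the set of measures supported on the maximizers, which is the set whose stability is studied in [1]. Theorem 3 shows that closeness to this set does not force the density, or even its mean, to converge.

## 5 Examples

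*Example 2 (A periodic orbit in dimension six)* Let $M$ be the unit circle and $v(\xi)=\xi^\perp$. For large $K$, the field $F(\xi)=\xi^\perp+K(1-|\xi|^2)\xi$ satisfies Eq. (17). Let $d_1,d_2,d_3$ be planar unit vectors at angles of $120^\circ$, and put

$$s^2=\tfrac43K,\qquad\alpha(\xi)_j=s\,d_j\cdot\xi,\qquad P\chi=\frac2{3s}\sum_j\chi_jd_j .$$

Then $P\alpha(\xi)=\xi$ and $P(\alpha(\xi)^3)=K|\xi|^2\xi$. Adding the linear term $\alpha((P\chi)^\perp+KP\chi)$ to Eq. (16) gives a network with $k=3$ that imitates $F$. For small $\gamma$, the field $\tilde v$ has no zero. Both claims of Theorem 3 therefore yield an attracting periodic orbit on $[-1,1]^3\times\mathbf R^3$. The mean travels along a closed curve whose diameter is bounded below independently of $\varepsilon$.

*Example 3 (Chaos)* Let $v$ generate the geodesic flow of a closed hyperbolic surface. Every sufficiently $C^1$-close field generates an orbit-equivalent Anosov flow [17]. Hence Eq. (2) has attractors with positive topological entropy and dense periodic orbits, for strongly concave objectives and arbitrarily small noise. This holds in particular for best-of-two selection, $w(u)=1-(1-u)^2$.

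*Example 4 (Comparison with CE)* Taking $v=\sin(js)\,\partial_s$ on the circle gives at least $2j$ stationary densities for one strongly concave objective.

This cannot happen for the CE weighting function $w(u)=\min(u/\varrho,1)$, $0<\varrho<1$, which violates Assumption 2. Two stationary probability densities $p_1,p_2\in E$ would be positive zero modes of $\varepsilon\Delta+V_i$, where $V_i=\varrho^{-1}\mathbf 1_{\{H\ge h_i\}}-1$ for some thresholds $h_i$. These potentials are ordered, and symmetry gives $\int(V_1-V_2)p_1p_2=0$. Thus $V_1=V_2$ almost everywhere, and $p_1=p_2$ by simplicity of the ground state. So the conclusion of Theorem 3 holds for every CWO_U weighting function of [1], but fails for their CE limit.

## 6 Conclusion

Under persistent Gaussian disturbances, no real-analytic optimal-seeking weighting function makes the CWO density converge on all concave objectives. Any smooth flow on a closed manifold can be approximated on a locally attracting invariant manifold, with arbitrarily small noise and with an amplitude that does not shrink. The cause is the dependence of ranks on the current density, which turns a fixed family of convex level sets into a mean-field interaction.

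The result concerns the infinite-population equation without projection onto a parametric family. The objectives are very flat in the $z$ directions, the construction uses the reflecting boundary, and the dimension depends on the flow and the accuracy. We leave open whether one fixed dimension suffices for all flows, and whether a fixed strongly concave objective gives convergence at all sufficiently small noise levels.
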